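# UNIQUENESS OF REAL AND COMPLEX LINEAR INDEPENDENT COMPONENT ANALYSIS FROM FINITELY MANY SUMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\mathbf X=\mathbf{AS}$, where $\mathbf A$ is an invertible $n\times n$ matrix and $\mathbf S$ has independent, non-constant, real or complex components, at most one of them Gaussian. It is known that pairwise independence of $\mathbf X$ forces $\mathbf A$ to be a scaled permutation. We show that it suffices for the sums $X_i+X_j$ and $X_i-X_j$ to have the laws they would have if their summands were independent; the complex case takes three sums per pair. No moments or densities are assumed. If no source is Gaussian, or if $\mathbf X$ is uncorrelated, then $n$ sums suffice in total, with coefficients from any Hadamard matrix of order $n$. In the complex case this covers every $n$. For the class of all non-Gaussian sources, fewer than $n$ sums never suffice, and $n$ sums with non-zero coefficients suffice exactly when they come from a rescaled Hadamard matrix. The proof strengthens the Darmois-Skitovitch theorem for any finite number of sources.

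## 1. INTRODUCTION

Independent component analysis (ICA) recovers the sources of a linear mixture by searching for a transformation with independent outputs. This is justified by *separability*: independent outputs must be the sources, up to order and scale. Comon [1] derived separability of real mixtures from the Darmois-Skitovitch theorem [2, 15]. Theis [16, theorem 3.1] gave a direct argument for complex sources with finite covariance, and noted that pairwise independence of the outputs is enough. Eriksson and Koivunen [3, 4] removed the moment assumptions and treated several non-circular Gaussian sources. A recent account is given by Forré [5].

All these theorems assume independence of pairs of outputs, which is a condition on their entire joint law. Mesters and Zwiernik [12] and Ribot, Seigal and Zwiernik [13] relax independence, of the sources as well, to zero patterns in moment or cumulant tensors. Their results need moments and non-degeneracy conditions on those tensors.

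Here the sources stay independent and otherwise unrestricted, and the condition on the outputs is reduced to the laws of finitely many fixed sums. Two variables are *sub-independent* if the law of their sum is the convolution of their laws; see [7, 14]. For general random vectors, finitely many such conditions are far weaker than independence, although finitely many projections do determine the members of certain parametric families [6]. We show that for linear mixtures two conditions per pair (three in the complex case) imply independence, whatever the finite number of sources. To our knowledge this is new, as is the characterization by Hadamard matrices of the shortest tests with non-zero coefficients.

Section 2 fixes notation. Section 3 states the separability theorem, its version for any number of sources, and its optimality. The proofs are in section 4.

## 2. NOTATION

Let $\mathbb K\in\{\mathbb R,\mathbb C\}$ and $n\ge2$. We write $\mathrm{Mat}(n\times m;\mathbb K)$ for the $n\times m$ matrices, $\mathrm{Gl}(n;\mathbb K)$ for the invertible ones, and $\mathbf e_i$ for the unit vectors. A *scaling matrix* is an invertible diagonal matrix. We write $\mathbf A\sim\mathbf I$ if $\mathbf A$ is a permutation matrix times a scaling matrix. A column of $\mathbf A$ is *mixed* if it has at least two non-zero entries. An invertible $\mathbf A$ satisfies $\mathbf A\sim\mathbf I$ exactly when it has no mixed column.

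For $s,y\in\mathbb K$ put $\langle s,y\rangle=\mathrm{Re}(\bar sy)$. A $\mathbb K$-valued random variable $Y$ has the characteristic function $\varphi_Y(s)=E\exp(\mathrm i\langle s,Y\rangle)$, so $\varphi_{cY}(s)=\varphi_Y(\bar cs)$. It is *Gaussian* if every $\langle s,Y\rangle$ is normal or constant. A random vector is *independent* if its components are mutually independent.

A random vector $\mathbf X$ in $\mathbb K^n$ is *sub-independent along* a row vector $\mathbf t$ if

$$\varphi_{\mathbf{tX}}=\prod_{i=1}^n\varphi_{t_iX_i}.$$

In other words, $\sum_it_iX_i$ has the law it would have if the $X_i$ were independent.

A *design* is a matrix $\mathbf T\in\mathrm{Mat}(N\times n;\mathbb K)$, with rows $\mathbf t_1,\dots,\mathbf t_N$, such that

- every entry has modulus $0$ or $1$,
- the columns are pairwise orthogonal,
- any two columns are both non-zero in some row.

A square design without zeros is a *Hadamard matrix*. The Fourier matrix is a complex Hadamard matrix for every $n$. Over $\mathbb R$, any $n$ columns of a Hadamard matrix of order $2^q\ge n$ form a design, so there are designs with $N<2n$.

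Finally put

$$\Omega=\{1,-1\}\ \text{ if }\mathbb K=\mathbb R,\qquad \Omega=\{1,e^{2\pi\mathrm i/3},e^{4\pi\mathrm i/3}\}\ \text{ if }\mathbb K=\mathbb C .$$

The rows $(\mathbf e_i+\omega\mathbf e_j)^\top$ with $i<j$ and $\omega\in\Omega$ form a design, called the *pair design*.

## 3. INDETERMINACIES OF ICA UNDER SUB-INDEPENDENCE

Consider the noiseless model

$$\mathbf X=\mathbf{AS}\tag{1}$$

with an independent random vector $\mathbf S$.

**Theorem 3.1 (Separability from finitely many sums).** *Let $\mathbf A\in\mathrm{Gl}(n;\mathbb K)$. Let the components of $\mathbf S$ be non-constant, with at most one Gaussian among them. Then $\mathbf A\sim\mathbf I$ under either of the following conditions.*

*(i) $\mathbf X$ is sub-independent along the rows of the pair design.*

*(ii) $\mathbf X$ is sub-independent along the rows of some design, and either no component of $\mathbf S$ is Gaussian or the covariance of $\mathbf X$ exists and is diagonal.*

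Pairwise independence of $\mathbf X$ implies (i). Hence theorem 3.1 contains [16, theorem 3.1], including its pairwise form, and does not need the covariance assumed there. Constant sources must be excluded in both statements; the proof in [16] does so by dividing by the standard deviations.

Applied to $\mathbf{WA}$, the theorem shows that an invertible $\mathbf W$ demixes $\mathbf X$ as soon as $\mathbf{WX}$ satisfies (i) or (ii).

For a general random vector, (i) does not imply independence. For example, add to a standard normal density on $\mathbb R^2$ a small multiple of $\partial_1\partial_2(\partial_1^2-\partial_2^2)g$, where $g\ne0$ is real, smooth and compactly supported. This changes the law, but not the laws of $X_1$, $X_2$ and $X_1\pm X_2$. For mixtures the situation is different, even when $\mathbf A$ is not square.

**Theorem 3.2 (Any number of sources).** *Let $\mathbf A\in\mathrm{Mat}(n\times m;\mathbb K)$ be arbitrary, and let $\mathbf S$ be an independent random vector in $\mathbb K^m$.*

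*(a) Suppose that for some design $\mathbf T$ and all $s$ in a neighbourhood of $0\in\mathbb K$,*

$$\prod_{l=1}^N|\varphi_{\mathbf t_l\mathbf X}(s)|=\prod_{l=1}^N\prod_{i=1}^n|\varphi_{t_{li}X_i}(s)|.\tag{2}$$

*Then $S_k$ is Gaussian whenever the $k$-th column of $\mathbf A$ is mixed.*

*(b) $\mathbf X$ is independent if and only if it is sub-independent along the rows of the pair design.*

Sub-independence along the rows of $\mathbf T$ implies (2). In theorem 3.1(ii) it may be replaced by this single local identity. By part (b), every result that assumes an independent linear mixture of finitely many independent sources holds under condition (i) as well. This includes the refinements in [4] for several complex Gaussian sources.

Call $\mathbf T\in\mathrm{Mat}(N\times n;\mathbb K)$ *separating* if the following holds for every $\mathbf A\in\mathrm{Gl}(n;\mathbb K)$ and every independent $\mathbf S$ without Gaussian components: sub-independence of $\mathbf{AS}$ along the rows of $\mathbf T$ implies $\mathbf A\sim\mathbf I$. By theorem 3.1, designs are separating.

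**Theorem 3.3 (Optimality).**

*(a) A separating matrix has rank $n$, and hence at least $n$ rows.*

*(b) A square matrix without zero entries is separating if and only if it equals $\mathbf{LHL}'$, with a Hadamard matrix $\mathbf H$ and scaling matrices $\mathbf L,\mathbf L'$.*

*(c) For $n=2$, theorem 3.1(i) becomes false if the pair design is replaced by any matrix with fewer than $|\Omega|$ rows.*

So the least number of rows of a separating complex matrix is exactly $n$. In the real case it lies between $n$ and $2n-1$, and equals $n$ whenever a real Hadamard matrix of order $n$ exists.

## 4. PROOF

The hypothesis (2) says that two linear forms in copies of the symmetrized sources have the same characteristic function near $0$. For each mixed source, the squared coefficients in one form majorize those in the other. We first show that this forces Gaussianity.

**Definition 4.1.** *Let $\boldsymbol\alpha$ and $\boldsymbol\beta$ be finite non-empty families of non-zero elements of $\mathbb K$, with repetitions allowed. We write $\boldsymbol\alpha\succ\boldsymbol\beta$ if*

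*(D1) $\sum_{\alpha\in\boldsymbol\alpha}|\alpha|^2=\sum_{\beta\in\boldsymbol\beta}|\beta|^2$;*

*(D2) $\Delta(x):=\sum_{\beta\in\boldsymbol\beta}\min(|\beta|^2,x)-\sum_{\alpha\in\boldsymbol\alpha}\min(|\alpha|^2,x)\ge0$ for all $x>0$;*

*(D3) $\max|\alpha|>\max|\beta|$.*

**Remark 4.2.** *Under (D1),*

$$\Delta(x)=\sum_{\alpha}(|\alpha|^2-x)_+-\sum_{\beta}(|\beta|^2-x)_+ .$$

*Under (D1) and (D3), $\Delta$ is therefore positive for $\max|\beta|^2\le x<\max|\alpha|^2$ and zero for $x\ge\max|\alpha|^2$. Also $\Delta(x)=O(x)$ as $x\to0$.*

### 4.1 A characterization of Gaussians

Equally distributed linear forms in *identically distributed* variables were studied by Marcinkiewicz [11], who assumed all moments, and by Linnik [9]; see [8, chapter 2]. In the next lemma the variables may have different laws and no moments are assumed. Steps 1 and 2 adapt the classical method of passing to a positive combination of logarithms of characteristic functions, as in the theorem of Linnik and Zinger [10] and its use in [8]. Steps 3 and 4 follow the classical route through entire characteristic functions.

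We quote two results; see [8].

- *Marcinkiewicz's theorem* [11]: if $\exp P$ is the characteristic function of a real random variable and $P$ is a polynomial, then $\deg P\le2$.
- *Cramér's theorem*: if a sum of two independent real random variables is Gaussian, then so is each summand.

**Lemma 4.3.** *Let $Y_1,\dots,Y_m$ be symmetric $\mathbb K$-valued random variables with characteristic functions $\varphi_k$. Let $\boldsymbol\alpha_k\succ\boldsymbol\beta_k$ for every $k$. If*

$$\prod_k\prod_{\alpha\in\boldsymbol\alpha_k}\varphi_k(\bar\alpha s)=\prod_k\prod_{\beta\in\boldsymbol\beta_k}\varphi_k(\bar\beta s)\tag{3}$$

*for all $s$ near $0$, then every $Y_k$ is Gaussian.*

*Proof.* After rescaling each $Y_k$ and its two families, we have $\max_{\boldsymbol\alpha_k}|\alpha|=1$ for every $k$. By (D3) there is $\tau\in(0,1)$ with $|\beta|^2\le\tau$ for all the $\beta$. Let $\Delta_k$ be the function in (D2) for the $k$-th pair. Throughout, $\theta$ ranges over $\{\theta\in\mathbb K:|\theta|=1\}$, and $d\theta$ is the uniform probability measure on this set.

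*Step 1: an identity with non-negative weights.* Choose $\delta>0$ such that (3) holds and all $\varphi_k$ are positive for $|s|\le\delta$. Put

$$h_k(u)=-\int\log\varphi_k(u\theta)\,d\theta,\qquad0\le u\le\delta .$$

These functions are continuous and non-negative, and $h_k(0)=0$. Taking logarithms in (3) and averaging over $\theta$ gives

$$\sum_k\Big(\sum_{\beta\in\boldsymbol\beta_k}h_k(|\beta|u)-\sum_{\alpha\in\boldsymbol\alpha_k}h_k(|\alpha|u)\Big)=0,\qquad0\le u\le\delta.\tag{4}$$

Fix $r\in(0,\delta]$. Multiply (4) by $\min(u^{-2},r^{-2})/u$ and integrate over $[\eta,\delta]$, where $\eta>0$ is small. A term with coefficient of modulus $\gamma\in(0,1]$ becomes

$$\int_{\gamma\eta}^{\gamma\delta}h_k(u)\min(\gamma^2,u^2/r^2)\,\frac{du}{u^3}.$$

We replace the limits of this integral by $\eta$ and $\delta$.

At the lower end, the change is at most $r^{-2}\log(1/\gamma)\max_{[0,\eta]}h_k$, which tends to $0$ with $\eta$. At the upper end we have $u/r\ge\gamma$, so the change is $\gamma^2\int_{\gamma\delta}^\delta h_k(u)u^{-3}\,du$, which depends on neither $r$ nor $\eta$.

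Hence there is a constant $c$, independent of $r$, such that

$$\sum_k\int_\eta^\delta h_k(u)\,\Delta_k(u^2/r^2)\,\frac{du}{u^3}\longrightarrow c\qquad(\eta\to0).$$

The integrands are non-negative and vanish for $u\ge r$. Monotone convergence and the substitution $u=rv$ give

$$\sum_k\int_0^1h_k(rv)\,w_k(v)\,dv=cr^2,\qquad0<r\le\delta,\tag{5}$$

where $w_k(v)=\Delta_k(v^2)v^{-3}$. By remark 4.2, $0\le w_k(v)\le C/v$ for some constant $C$, and $w_k>0$ on $(\sqrt\tau,1)$.

*Step 2: all moments exist.* Suppose that $j\ge0$ and $E|Y_k|^{2j}<\infty$ for all $k$. Let $P_j$ be the Taylor polynomial of the cosine of degree $2j$, and put

$$R_j(x)=(-1)^{j+1}\big(\cos x-P_j(x)\big),\qquad f_k(u)=\int E\,R_j(u\langle\theta,Y_k\rangle)\,d\theta .$$

Recall that $0\le R_j(x)\le C_j\min(x^{2j},x^{2j+2})$, and that $R_j(x)/x^{2j+2}\to1/(2j+2)!$ as $x\to0$. We claim that

$$\sum_k\int_0^1f_k(rv)\,w_k(v)\,dv=O(r^{2j+2})\qquad(r\to0).\tag{6}$$

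For $j=0$ this follows from (5), because $1-\varphi_k\le-\log\varphi_k$.

Let $j\ge1$. Dominated convergence gives $f_k(u)=o(u^{2j})$. Write $\varphi_k(u\theta)=p+e$, where

$$p=E\,P_j(u\langle\theta,Y_k\rangle)=1+O(u^2),\qquad e=(-1)^{j+1}E\,R_j(u\langle\theta,Y_k\rangle)=O(u^{2j}).$$

Then $\log(p+e)=\log p+e+O(u^{2j+2})$, uniformly in $\theta$. Since $p$ is an even polynomial in $u$, it follows that

$$h_k(u)=q_k(u)+(-1)^jf_k(u)+O(u^{2j+2}),$$

where $q_k$ is an even polynomial of degree at most $2j$ with $q_k(0)=0$.

Insert this into (5). The left side of (6) then equals $q(r)+O(r^{2j+2})$ for a polynomial $q$ of degree at most $2j$. That side is also $o(r^{2j})$, so $q=0$. This proves (6).

Divide (6) by $r^{2j+2}$ and let $r\to0$. Fatou's lemma shows that

$$\int_0^1v^{2j+2}w_k(v)\,dv\cdot E\int\langle\theta,Y_k\rangle^{2j+2}\,d\theta<\infty .$$

The first factor is positive, and the second is a positive multiple of $E|Y_k|^{2j+2}$. By induction, all moments are finite.

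*Step 3: the characteristic functions are entire of finite order.* Let $W$ be the sum of the terms $\alpha Y_k$, over all $k$ and all $\alpha\in\boldsymbol\alpha_k$, with an independent copy of $Y_k$ in each term. Define $W'$ in the same way from the $\boldsymbol\beta_k$, and let $J$ be its number of terms. By (3) and step 2, $\langle\theta,W\rangle$ and $\langle\theta,W'\rangle$ have the same moments. Put

$$\mu_p=\max_{k,\theta}\frac{E\langle\theta,Y_k\rangle^{2p}}{(2p)!},\qquad p\ge0 .$$

Odd moments vanish by symmetry, so the multinomial expansions of the even moments of $\langle\theta,W\rangle$ and $\langle\theta,W'\rangle$ have only non-negative terms. For each $k$, the sum $W$ contains a term $\alpha Y_k$ with $|\alpha|=1$. Therefore

$$\mu_p\le\max_\theta\frac{E\langle\theta,W\rangle^{2p}}{(2p)!}=\max_\theta\frac{E\langle\theta,W'\rangle^{2p}}{(2p)!}\le\tau^p\sum_{p_1+\dots+p_J=p}\mu_{p_1}\cdots\mu_{p_J}.\tag{7}$$

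Choose $p_0\ge1$ such that $\tau^p(p+1)^J\le\frac12$ for $p\ge p_0$. Choose $B\ge1$ with $\mu_p\le B^p$ for $p<p_0$.

Let $p\ge p_0$, and suppose that this bound holds for all smaller indices. The last sum in (7) has at most $(p+1)^J$ terms. Of these, $J$ equal $\mu_p$ and the others are at most $B^p$. Thus $\mu_p\le\frac12\mu_p+\frac12B^p$, and by induction $\mu_p\le B^p$ for all $p$.

So $M(x)=\sum_p\mu_px^p$ is finite for some $x_0>0$. By (7), $M(x)\le M(\tau x)^J$ for all $x\ge0$. Iterating gives $M(x_0\tau^{-q})\le M(x_0)^{J^q}$ for all $q\in\mathbb N$. Hence $M$ is finite everywhere, and $\log M$ grows at most polynomially. The functions

$$\varphi_{k,\theta}(z)=E\exp(\mathrm iz\langle\theta,Y_k\rangle),\qquad z\in\mathbb C,$$

are therefore entire and of finite order, with $|\varphi_{k,\theta}(z)-1|\le M(|z|^2)-1$.

*Step 4: there are no zeros.* Let $R\in(0,\infty]$ be the infimum of the moduli of the zeros of all the $\varphi_{k,\theta}$. It is positive by the last bound. Analytic continuation of (3) gives

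$$E\exp(\mathrm iz\langle\theta,W\rangle)=E\exp(\mathrm iz\langle\theta,W'\rangle),\qquad z\in\mathbb C .$$

The right side is a product of functions $\varphi_{k,\theta'}(|\beta|z)$, so it has no zero in $|z|<R/\sqrt\tau$. Every $\varphi_{k,\theta'}(z)$ is a factor of the left side for a suitable $\theta$, and the other factors are entire. Hence $R\ge R/\sqrt\tau$, which forces $R=\infty$.

By Hadamard's factorization theorem, each $\varphi_{k,\theta}$ is the exponential of a polynomial. By Marcinkiewicz's theorem, every $\langle\theta,Y_k\rangle$ is Gaussian. □

### 4.2 A strengthening of the Darmois-Skitovitch theorem

The Darmois-Skitovitch theorem [2, 15] states that if two linear forms in independent real variables are independent, then each variable occurring in both is Gaussian. Theorem 3.2(a) with $n=2$ reaches this conclusion from the laws of the two forms, their sum and their difference. Designs are linked to lemma 4.3 as follows.

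**Lemma 4.4.** *Let $\mathbf T$ be a design, and let $\mathbf a\in\mathbb K^n$ have at least two non-zero entries. Let $\boldsymbol\alpha$ be the family of non-zero entries of $\mathbf y=\mathbf{Ta}$, and let $\boldsymbol\beta$ be the family of non-zero numbers $t_{li}a_i$. Then $\boldsymbol\alpha\succ\boldsymbol\beta$, possibly after deleting a common subfamily from both.*

*Proof.* Let $L_i$ be the support of the $i$-th column of $\mathbf T$, and put $d_i=|L_i|$. Orthogonality gives $\sum_l|y_l|^2=\sum_id_i|a_i|^2$, which is (D1).

For $x>0$ let $I=\{i:|a_i|^2>x\}$ and $L=\bigcup_{i\in I}L_i$. The orthogonal projection of $\mathbf y$ onto the span of the columns indexed by $I$ has squared norm $\sum_{i\in I}d_i|a_i|^2$. These columns are supported in $L$, so $\sum_{l\in L}|y_l|^2$ is at least as large. Since $|L|\le\sum_{i\in I}d_i$,

$$\sum_l(|y_l|^2-x)_+\ge\sum_{l\in L}(|y_l|^2-x)\ge\sum_{i\in I}d_i(|a_i|^2-x)=\sum_{\beta\in\boldsymbol\beta}(|\beta|^2-x)_+ .$$

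By remark 4.2 this is (D2). Neither (D1) nor (D2) is affected by deleting a common subfamily.

For (D3), choose $i$ with $|a_i|$ maximal. By orthogonality, $a_i$ is the mean of the numbers $\bar t_{li}y_l$, $l\in L_i$. So either $\max_l|y_l|>|a_i|$, and we are done, or

$$y_l=t_{li}a_i\quad\text{for all }l\in L_i.\tag{8}$$

If (8) holds, delete these $d_i$ numbers from both families. The vector $\mathbf a'=\mathbf a-a_i\mathbf e_i$ is non-zero, and $\mathbf y'=\mathbf{Ta}'$ vanishes on $L_i$ and equals $\mathbf y$ elsewhere. So the remaining families are those of $\mathbf a'$.

Choose $j$ with $|a'_j|$ maximal. The analogue of (8) for $\mathbf y'$ and $j$ fails at any point of the non-empty set $L_i\cap L_j$. Hence $\max_l|y'_l|>|a'_j|$. □

*Proof of theorem 3.2.* (a) Let $\mathbf a_k$ be the columns of $\mathbf A$, and let $Y_k$ be the difference of two independent copies of $S_k$. Then $Y_k$ is symmetric and $\varphi_{Y_k}=|\varphi_{S_k}|^2$. The square of (2) reads

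$$\prod_k\prod_l\varphi_{(\mathbf t_l\mathbf a_k)Y_k}(s)=\prod_k\prod_{l,i}\varphi_{t_{li}a_{ik}Y_k}(s).$$

Near $0$ no factor vanishes, so equal factors may be cancelled. A column that is not mixed contributes the same factors to both sides. For each mixed column, cancel the common subfamily from lemma 4.4.

What remains has the form (3), so $Y_k$ is Gaussian for every mixed column. Cramér's theorem, applied to each $\langle s,Y_k\rangle$, shows that $S_k$ is Gaussian.

(b) Independence clearly implies sub-independence. For the converse, write

$$\mathbf X=\mathbf G+\mathbf U,\qquad\mathbf G=\sum_{\mathbf a_k\text{ mixed}}\mathbf a_kS_k.\tag{9}$$

The vector $\mathbf U$ is independent, and it is independent of $\mathbf G$. By (a), $\mathbf G$ is jointly Gaussian, and we may assume it centred. Cancelling the factors that belong to $\mathbf U$ gives

$$\varphi_{G_i+\omega G_j}=\varphi_{G_i}\varphi_{\omega G_j}\quad\text{near }0,\qquad i<j,\ \omega\in\Omega .$$

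Comparing second moments yields $\mathrm{Re}(\omega E\bar G_iG_j)=0$ and $EG_iG_j=0$. Since $\Omega$ spans $\mathbb K$ over $\mathbb R$, also $E\bar G_iG_j=0$. So all real covariances between different components of $\mathbf G$ vanish. Hence $\mathbf G$ is independent, and so is $\mathbf X$. □

### 4.3 Proof of theorem 3.1

Under either condition, theorem 3.2(a) shows that mixed columns belong to Gaussian sources. If there is no mixed column, then $\mathbf A\sim\mathbf I$. This settles the case without Gaussian sources.

Otherwise there is exactly one mixed column $\mathbf a_k$, and $\mathbf G=\mathbf a_kS_k$ in (9). As $S_k$ is not constant, the covariance of $\mathbf G$ is a positive multiple of $\mathbf a_k\mathbf a_k^*$, and this matrix is not diagonal.

Under (i), this contradicts the proof of theorem 3.2(b). Under (ii), it contradicts the fact that the covariances of $\mathbf G$ and $\mathbf X$ have the same off-diagonal entries. □

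### 4.4 Proof of theorem 3.3

Rescaling a row of $\mathbf T$ does not change the corresponding condition. Rescaling or permuting the columns of $\mathbf T$ amounts to rescaling or permuting the rows of $\mathbf A$. So these operations preserve the separating property. With theorem 3.1, this proves the "if" part of (b).

For the counterexamples, let all sources have the non-Gaussian stable characteristic function $\exp(-|s|^\rho)$ on $\mathbb K$, where $0<\rho<2$. Then $\mathbf{AS}$ is sub-independent along $\mathbf t$ if and only if

$$\sum_k|\mathbf t\mathbf a_k|^\rho=\sum_{k,i}|t_ia_{ik}|^\rho.\tag{10}$$

*(a)* Suppose that $\mathbf{Tz}=0$ with $\mathbf z\ne0$. We may assume that $\mathbf z=\mathbf e_1+\dots+\mathbf e_p$.

If $p\le2$, then every row satisfies $t_1=0$ or $t_1=-t_2$. In both cases $|t_2-t_1|=|t_1|+|t_2|$. So (10) holds with $\rho=1$ and $\mathbf A=\mathbf I-\mathbf e_1\mathbf e_2^\top$, which is invertible and has a mixed column.

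If $p\ge3$, take $\mathbf A=\mathbf I-c\,\mathbf{zz}^\top$ with $0<c<1$. Then $\mathbf{TA}=\mathbf T$, and (10) holds for every row provided that

$$(1-c)^\rho+(p-1)c^\rho=1 .$$

For $\rho=2$ this equation has the simple root $c=2/p$. For $\rho$ slightly below $2$ it therefore has a root near $2/p$. For that root, $\det\mathbf A=1-cp\ne0$ and $\mathbf A$ has mixed columns.

*(b)* Let $\mathbf T$ be square, separating and without zero entries. By (a) it is invertible.

First exclude the case $\mathbb K=\mathbb R$, $n=2$. Take $\rho\in(1,2)$ so close to $2$ that $\mathbf T_\rho=(|t_{lk}|^{\rho-2}t_{lk})$ is invertible. For a matrix $\mathbf B$ with zero diagonal, let $F_l(\mathbf B)$ be the left side minus the right side of (10), with $\mathbf t=\mathbf t_l$ and $\mathbf A=\mathbf I+\mathbf B$. Since $\rho>1$, the map $F=(F_1,\dots,F_n)$ is continuously differentiable. We have $F(0)=0$ and

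$$DF_l(0)\mathbf B=\rho\,\mathrm{Re}\sum_{k\ne i}|t_{lk}|^{\rho-2}\,\bar t_{lk}\,t_{li}\,b_{ik}.$$

The domain of $F$ has real dimension greater than $n$. If $DF(0)$ were onto $\mathbb R^n$, the implicit function theorem would give arbitrarily small $\mathbf B\ne0$ with $F(\mathbf B)=0$. Then $\mathbf I+\mathbf B$ would contradict the separating property.

So $DF(0)$ is not onto. This means that there is a real diagonal matrix $\boldsymbol\Lambda=\mathrm{diag}(\lambda_l)\ne0$ for which

$$\mathbf T_\rho^*\boldsymbol\Lambda\mathbf T=\mathbf D\tag{11}$$

is diagonal. The matrix $\boldsymbol\Lambda\mathbf T$ has no zero column and $\mathbf T_\rho$ is invertible. Hence $\mathbf D=\mathrm{diag}(d_k)$ is invertible, and so is $\boldsymbol\Lambda$. Taking moduli in $\mathbf T_\rho^*=\mathbf{DT}^{-1}\boldsymbol\Lambda^{-1}$ gives

$$|t_{lk}|^{\rho-1}=|d_k|\,|(\mathbf T^{-1})_{kl}|\,/\,|\lambda_l| .$$

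Divide these relations for two different values of $\rho$, each with its own $\boldsymbol\Lambda$ and $\mathbf D$. It follows that $|t_{lk}|$ is a function of $l$ times a function of $k$. After rescaling, we may thus assume that $|t_{lk}|=1$ for all $l,k$.

Apply (11) to the rescaled matrix, for which $\mathbf T_\rho=\mathbf T$. This gives $\mathbf T^*\boldsymbol\Lambda\mathbf T=\lambda\mathbf I$ with $\lambda=\sum_l\lambda_l\ne0$. Then $\mathbf{TT}^*=\lambda\boldsymbol\Lambda^{-1}$ is diagonal, and its diagonal entries equal $n$. So $\mathbf T$ is a Hadamard matrix.

Now let $\mathbb K=\mathbb R$ and $n=2$. Rescale the rows to $(1,c_1)$ and $(1,c_2)$, where $c_1\ne c_2$. We must show that $c_1=-c_2$, so suppose that $|c_1|\ne|c_2|$. Take $\rho=3/2$ and

$$f(x)=|1+x|^\rho-1-|x|^\rho .$$

This function has the sign of $x$. It is asymptotic to $\rho x$ at $0$, and to $\rho\,\mathrm{sgn}(x)|x|^{1/2}$ at $\pm\infty$. The quotient $f(c_1x)/f(c_2x)$ therefore tends to $c_1/c_2$ at $0$, and to the different limit $\mathrm{sgn}(c_1/c_2)|c_1/c_2|^{1/2}$ at $\pm\infty$.

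By the intermediate value theorem, the quotient takes the same value at some $x>0$ and some $x'<0$. Hence there is $\gamma>0$ with

$$f(c_lx)+\gamma f(c_lx')=0,\qquad l=1,2 .$$

The invertible matrix with columns $(1,x)^\top$ and $\gamma^{1/\rho}(1,x')^\top$ then satisfies (10) for both rows. Both its columns are mixed, which is a contradiction.

*(c)* One row is excluded by (a). It remains to consider two rows and $\mathbb K=\mathbb C$. A row with a zero entry imposes no condition. So by (a) and (b) we may assume that $\mathbf T$ is a rescaled Hadamard matrix, and then, after rescaling, that its rows are $(1,1)$ and $(1,-1)$.

Let $S_1$ be non-Gaussian and $S_2$ a standard circular Gaussian, and put $\mathbf X=(S_1+S_2,\ \mathrm iS_2)^\top$. Since $|1\pm\mathrm i|^2=2$, the vector $\mathbf X$ is sub-independent along both rows. Its mixing matrix is invertible and has a mixed column. □

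**Remark 4.5.** The stable sources above have infinite variance, but for $n=2$ one sum is insufficient even when all moments exist. Let $S_2$ be a fair random sign. Let $S_1=\sum_{j\ge0}2^{-j}Z_j$, where $Z_j$ is a sum of $2^j$ fair signs and all signs are independent. Both sources are non-Gaussian and have all moments, and

$$\varphi_{S_1}(2s)=\cos(2s)\,\varphi_{S_1}(s)^2 .$$

For $X_1=S_1+2S_2$ and $X_2=S_1-S_2$ it follows that $\varphi_{X_1+X_2}=\varphi_{X_1}\varphi_{X_2}$.

## 5. CONCLUSION

Separability of linear ICA uses very little of the independence of the outputs. For mixtures of finitely many independent sources, two sums per pair certify independence in the real case and three in the complex case, without moment assumptions. For invertible mixtures of non-Gaussian sources, the rows of one Hadamard matrix certify separation, and no shorter list of sums does so for all such sources. We have not classified the separating matrices that contain zeros. For $n>2$ we also leave open whether fewer than $n$ sums can suffice when the sources are known to have moments.

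## REFERENCES

[1] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36:287–314, 1994.

[2] G. Darmois. Analyse générale des liaisons stochastiques. *Rev. Inst. Internationale Statist.*, 21:2–8, 1953.

[3] J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11:601–604, 2004.

[4] J. Eriksson and V. Koivunen. Complex random vectors and ICA models: identifiability, uniqueness, and separability. *IEEE Trans. Inform. Theory*, 52:1017–1029, 2006.

[5] P. Forré. Foundations of independent component analysis. arXiv:2608.13229, 2026.

[6] R. Fraiman, L. Moreno, and T. Ransford. A Cramér-Wold theorem for mixtures. arXiv:2410.22038, 2024.

[7] G.G. Hamedani. Sub-independence: an expository perspective. *Comm. Statist. Theory Methods*, 42:3615–3638, 2013.

[8] A.M. Kagan, Y.V. Linnik, and C.R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, New York, 1973.

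[9] Y.V. Linnik. Linear forms and statistical criteria I, II. *Ukrain. Mat. Zh.*, 5, 1953.

[10] Y.V. Linnik and A.A. Zinger. On an analytic generalization of a theorem of Cramér and its application. *Vestnik Leningrad. Univ.*, 10, 1955.

[11] J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Math. Z.*, 44:612–618, 1939.

[12] G. Mesters and P. Zwiernik. Non-independent components analysis. arXiv:2206.13668, 2022.

[13] A. Ribot, A. Seigal, and P. Zwiernik. Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525, 2025.

[14] S.M. Schennach. Convolution without independence. *J. Econometrics*, 211:308–318, 2019.

[15] V.P. Skitovitch. On a property of the normal distribution. *DAN SSSR*, 89:217–219, 1953.

[16] F.J. Theis. Uniqueness of real and complex linear independent component analysis revisited. In *Proc. EUSIPCO*, 2004.
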